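# A Restarted Spectral Conjugate Gradient Method with Nearly Linear Convergence at Nondegenerate Nonsmooth Minimizers under the Standard Wolfe Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** A conjugate gradient method whose descent property does not depend on the line search can be run on nonsmooth functions with the standard Wolfe conditions. We show that such a method can also be fast there. Our method takes spectral conjugate gradient steps and periodically replaces the previous direction by a slightly lengthened average of recent directions. It stores one extra vector, needs no problem constants, and builds its directions only from gradients at accepted iterates. For every locally Lipschitz function with a bounded level set, it has a Clarke stationary cluster point. If the iterates converge to a minimizer with a nondegenerate active manifold, the error falls below $\epsilon$ after $O(\log^2(1/\epsilon))$ line searches, whichever Wolfe steps are taken. Convexity is not required, and the local rate does not depend on the dimension. The hypothesis on the minimizer holds at every local minimizer of a generic Lipschitz semialgebraic function. We also show that the usual two-term recurrence cannot give this guarantee. On a high-dimensional convex example with a suitable starting point, every choice of spectral and conjugate parameters needs $\Omega(\epsilon^{-2/3})$ exact line searches.

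**Keywords:** nonsmooth optimization; spectral conjugate gradient method; Wolfe line search; active manifold; convergence rate

## 1. Introduction

Conjugate gradient methods (CGMs) are used for large problems because an iteration needs only one line search and a few vectors. We study them for

$$\min\{f(x)\mid x\in R^n\},\tag{1}$$

where $f$ is locally Lipschitz but need not be smooth or convex. A spectral conjugate gradient method (SCGM) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1},\tag{2}$$

where $g_k$ is the gradient at $x_k$, or a limit of gradients if $x_k$ lies on a kink. The standard Wolfe line search requires

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{3}$$

with $0<\delta<\sigma<1$. The Fletcher–Reeves [1] and Dai–Yuan [2] methods take $\theta_k=1$ and

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.$$

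The spectral parameter $\theta_k$ is due to Birgin and Martínez [3]. Jian, Yang, Jiang, Liu and Liu [4] proposed

$$\theta_k^{\rm JYJLL}=1+\frac{|g_k^Td_{k-1}|}{-g_{k-1}^Td_{k-1}},\tag{4}$$

together with a hybrid $\beta_k$. They proved descent for arbitrary steplengths, and $\liminf\|g_k\|=0$ under (3) for functions with a Lipschitz gradient and a bounded level set. They closed by asking for better choices of the two parameters.

Descent for arbitrary steplengths and the use of (3) are just what is needed at a kink, where the slope jumps and the strong Wolfe conditions may have no solution. This suggests the following question. *Can a method of this kind, using only Wolfe steps, converge fast to a nonsmooth minimizer?*

Lewis and Overton [5] observed that full BFGS with (3) typically converges linearly on nonsmooth functions, and posed the challenge of proving this for semialgebraic functions. The available theory covers special cases [5,6]. For methods with little memory, Asl and Overton [7,8] showed that the gradient method and scaled memoryless BFGS with (3) can converge to nonoptimal points of simple convex functions.

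Other methods obtain guarantees by using more than Wolfe steps. The conjugate subgradient methods of Wolfe [9] and Lemaréchal [10] collect subgradients at trial points. Recent nonsmooth CGMs use a smooth regularization or a proximal mapping [11,12]. Fast rates for structured convex problems are known for methods that keep many cuts or many points [13–16].

The closest work is that of Davis and Jiang [17]; see also Kong and Lewis [18]. Near minimizers with an active manifold and quadratic growth, the randomized method of [17] needs $O(\log^3(1/\epsilon))$ oracle calls, a rate called *nearly linear*. It probes subgradients at prescribed distances across the manifold, where $f$ is much larger than at the current iterate. A Wolfe step cannot end at such a point.

Our starting point is the parameter (4). Scale $d_{k-1}$ so that $g_{k-1}^Td_{k-1}=-1$. If the step overshoots, then (4) equals $1+g_k^Td_{k-1}$, which is the amount by which $d_{k-1}$ violates the inequality $g_k^Td\le-1$. We therefore set

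$$\theta_k=\max\{0,\,1+g_k^Tp_k\},\qquad d_k=p_k-\theta_k\frac{g_k}{\|g_k\|^2},\tag{5}$$

where normally $p_k=d_{k-1}$. This is the relaxation step of Agmon [19] and Motzkin and Schoenberg [20]. With the scaling above and Wolfe steps, $\|g_k\|^2d_k$ is the spectral Fletcher–Reeves direction of Zhang, Zhou and Li [21], which is parallel to the Dai–Yuan direction.

The new ingredient is to take, once in every $2m$ iterations,

$$p_k=\Big(1+\frac1m\Big)\frac{x_k-x_{k-m}}{\alpha_{k-m}+\cdots+\alpha_{k-1}}.\tag{6}$$

The fraction is a weighted average of the last $m$ directions. Averaging shrinks the component across the kink but does not reduce the progress along it. The factor $1+1/m$ then makes the component along the kink grow geometrically. Restarts along a nongradient direction [22] and moves along a recent displacement [23] are classical, but we do not know of this use of them.

We prove three results.

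1. For locally Lipschitz $f$ with a bounded level set, the method has a Clarke stationary cluster point (Theorem 1).
2. If the iterates converge to a minimizer satisfying Assumption 2, which follows from the hypotheses of [17], then $O(\log^2(1/\epsilon))$ iterations suffice for every choice of Wolfe steps (Theorem 2).
3. No choice of $\theta_k,\beta_k$ in (2) has a dimension-free guarantee of this kind when $\delta\le1/3$ (Theorem 3).

To our knowledge, Theorem 2 is the first nearly linear rate on this class for a method that only takes Wolfe steps, whatever its storage.

## 2. Algorithm and the Descent Property

Let $\partial_Bf(x)$ be the set of limits of gradients at points tending to $x$. Its convex hull $\partial f(x)$ is the Clarke subdifferential, and $x$ is *stationary* if $0\in\partial f(x)$. We use the following standard facts [24].

- The set $\partial_Bf(x)$ is nonempty and compact, and $\partial f$ is locally bounded with closed graph.
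- For $x\ne x'$, we have $f(x')-f(x)=g^T(x'-x)$ for some subgradient $g$ at an interior point of the segment $[x,x']$ (Lebourg's theorem).
- For every $d$,
$$\max_{g\in\partial_Bf(x)}g^Td\ \ge\ \limsup_{t\downarrow0}\frac{f(x+td)-f(x)}t.\tag{7}$$

Given $g_k^Td_k<0$, a *Wolfe step* is a pair $\alpha_k\ge0$, $g_{k+1}\in\partial_Bf(x_{k+1})$ satisfying (3). If $\alpha_k=0$, we also require that $g_{k+1}$ maximize $g^Td_k$ over $\partial_Bf(x_k)$. A zero step is impossible when $f$ is $C^1$ near $x_k$. We allow it so that the method remains defined if an iterate falls exactly on a kink.

A Wolfe step always exists when $f$ is bounded below. Let $\alpha_k$ minimize $f(x_k+\alpha d_k)-\delta\alpha g_k^Td_k$ over $\alpha\ge0$. Then the first condition in (3) holds, and by (7) a maximizing $g_{k+1}$ satisfies $g_{k+1}^Td_k\ge\delta g_k^Td_k\ge\sigma g_k^Td_k$.

A good value of $m$ depends on $f$, so we try all powers of two in a fixed pattern, in the spirit of universal restart schedules [25]. *Cycle* $j\ge1$ consists of the $2j$ iterations $k=j(j-1)+1,\dots,j(j+1)$. Let $m_j$ be the largest power of two dividing $j$. The cycle is divided into $j/m_j$ consecutive *blocks* of $2m_j$ iterations.

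**Algorithm 1**

**Step 0.** Choose $x_1$, $g_1\in\partial_Bf(x_1)$ and $0<\delta<\sigma<1$. Set $k:=1$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Let $j$ be the current cycle and $m=m_j$.

- If $k$ begins the cycle, set $p_k=0$.
- If $k$ begins a later block, compute $p_k$ by (6), reading the fraction as $d_{k-1}$ if its denominator is zero.
- Otherwise set $p_k=d_{k-1}$.

**Step 3.** Compute $\theta_k$ and $d_k$ by (5).

**Step 4.** Take any Wolfe step, set $k:=k+1$, and return to Step 1.

Compared with (2), the only additional vector stored is $x_{k-m}$. As usual, we assume from now on that the algorithm does not stop. The first lemma does not depend on the line search.

**Lemma 1.** *The directions satisfy $g_k^Td_k=\min\{-1,g_k^Tp_k\}\le-1$. Moreover, if $g_k^Tv\le-1$, then*

$$\|d_k-v\|^2\le\|p_k-v\|^2-\theta_k^2/\|g_k\|^2.\tag{8}$$

**Proof.** The first claim follows from $g_k^Td_k=g_k^Tp_k-\theta_k$. Inequality (8) is trivial if $\theta_k=0$. Otherwise $g_k^T(p_k-v)\ge\theta_k$, and expanding $\|p_k-v-\theta_kg_k/\|g_k\|^2\|^2$ gives (8). □

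Whenever we consider a single block, we renumber its iterations as $1,\dots,2m$. The block then ends at $x_{2m+1}$.

**Lemma 2.** *Every iteration satisfies*

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_k.\tag{9}$$

*If a block satisfies $-\sigma^{m-1}g_1^Tp_1\le1$, then*

$$g_i^Td_i=-1\quad\text{and}\quad\theta_i\ge1-\sigma\qquad(m<i\le2m).\tag{10}$$

**Proof.** Inequality (9) follows from (3) and Lemma 1. Put $s_i=-g_i^Td_i$. Within the block, $g_{i+1}^Tp_{i+1}=g_{i+1}^Td_i\ge-\sigma s_i$. Hence $s_{i+1}\le\max\{1,\sigma s_i\}$, so $s_i=1$ for $i\ge m$. For $i>m$, it follows that $1+g_i^Tp_i\ge1-\sigma$. □

## 3. Convergence Analysis

### 3.1. Global convergence

**Assumption 1.** *The function $f$ is locally Lipschitz, and $\{x\mid f(x)\le f(x_1)\}$ is bounded.*

**Lemma 3.** *Let cycle $j$ start at $x$. Suppose that $g^Tv\le-1$ and $\|g\|\le G$ for all $g\in\partial f(x')$ with $\|x'-x\|\le r$. If $m_j(1-\sigma)^2>G^2\|v\|^2$, then the cycle decreases $f$ by at least $\delta r/(2\|v\|)$.*

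**Proof.** The first block has $p_1=0$, so (10) holds. If $x_1,\dots,x_{2m}$ all lay within distance $r$ of $x$, summing (8) would give $m(1-\sigma)^2/G^2\le\|v\|^2$, contrary to the hypothesis.

Let $x_l$ be the first iterate outside this ball. For $i<l$, (8) gives $\|d_i-v\|\le\|v\|$. Hence $r<\|x_l-x\|\le2\|v\|\sum_{i<l}\alpha_i$, and (9) completes the proof. □

**Theorem 1.** *Under Assumption 1, every cluster point of the starting points of the cycles $j=1,2,4,8,\dots$ is stationary. In particular, $f(x_k)\to\min f$ if $f$ is convex, and $\liminf\|g_k\|=0$ if $f$ is $C^1$.*

**Proof.** Suppose that such a cluster point $\bar x$ is not stationary. By separation and the closed graph of $\partial f$, there are $v$ and $r,G>0$ such that $g^Tv\le-1$ and $\|g\|\le G$ for all subgradients at points within $2r$ of $\bar x$.

The cycles in question have $m_j=j$, and infinitely many of them start within $r$ of $\bar x$. By Lemma 3, infinitely many cycles decrease $f$ by at least $\delta r/(2\|v\|)$. This is impossible because $f$ is bounded below. The last two claims follow because the iterates are bounded and $f(x_k)$ is nonincreasing. □

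### 3.2. Nearly linear convergence

Let $\mathcal M$ be a $C^3$ manifold through $x^*$ such that $f|_{\mathcal M}$ is $C^2$. Near $x^*$, the nearest-point map $\pi$ onto $\mathcal M$ is single-valued and $C^2$. Put

$$z(x)=x-\pi(x),\qquad F(x)=f(\pi(x)).$$

For $y\in\mathcal M$, the derivative $\pi'(y)$ is the orthogonal projector $T_y$ onto the tangent space, and $\nabla F(y)$ lies in that space.

**Assumption 2** (nondegenerate active manifold). *There are such a manifold and constants $\rho>0$, $\gamma,\mu\in(0,1]$ and $G,L\ge1$ with the following properties. The maps $\pi$ and $F$ are $C^2$ on the open ball $U$ of radius $\rho$ about $x^*$. For all $x,x'\in U$, $y\in\mathcal M\cap U$ and $g\in\partial f(x)$:*

(H1) $\|g\|\le G$, $\ \|\pi'(x)-\pi'(x')\|\le L\|x-x'\|$, $\ \|\nabla F(x)-\nabla F(x')\|\le L\|x-x'\|$;

(H2) $g^Tz(x)\ge\gamma\|z(x)\|$;

(H3) $\|T_yg-\nabla F(y)\|\le L\|x-y\|$;

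(H4) $0\le\mu\,(f(y)-f(x^*))\le\|\nabla F(y)\|^2$.

Condition (H1) only names constants. Conditions (H2) and (H3) are the aiming condition and strong (a)-regularity of [17,26], which build on partial smoothness [27]. Condition (H4) follows from quadratic growth, since the Hessian of $f|_{\mathcal M}$ at $x^*$ is then positive definite.

Thus Assumption 2 follows from Assumption A of Davis and Jiang [17, Section 3]. They show that their assumption, which includes quadratic growth, holds in each of the following cases.

- The point $x^*$ is any local minimizer of $f_0(x)+w^Tx$, where $f_0$ is locally Lipschitz and semialgebraic and $w$ lies outside a null set depending on $f_0$.
- The function is a finite maximum of smooth functions, with affinely independent active gradients, strict complementarity and quadratic growth at $x^*$.
- The function is properly decomposable in the sense of Shapiro, with sufficiently smooth data, strict complementarity and quadratic growth.

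**Lemma 4.** *Under Assumption 2, if $\|x-x^*\|<\rho/2$, then*

$$\gamma\|z(x)\|\le f(x)-F(x)\le G\|z(x)\|.\tag{11}$$

*If also $\dim\mathcal M<n$, then $\|g\|\ge\gamma$ for every $g\in\partial_Bf(x)$.*

**Proof.** Since $\|\pi(x)-x^*\|\le2\|x-x^*\|$, the segment $[\pi(x),x]$ lies in $U$. The map $\pi$ is constant on it, so Lebourg's theorem, (H1) and (H2) give (11).

If $y\in\mathcal M$ lies within $\rho/2$ of $x^*$ and $\nu$ is a unit normal at $y$, then (11) gives $f(y+t\nu)\ge f(y)+\gamma|t|+o(t)$. Hence $f$ is not differentiable at $y$. Gradients at points off $\mathcal M$ have norm at least $\gamma$ by (H2), and so do their limits. □

The next lemma is the core of the paper. Its two cases correspond to the normal and tangent regions of [17]. The argument in the second case is the new part.

**Lemma 5.** *Under Assumption 2, there are a power of two $m$ and constants $\rho_0,C_0>0$ and $\eta\in(0,1)$, depending only on $\delta,\sigma,\rho,\gamma,\mu,G,L$, with the following property. Suppose that cycle $j$ starts at $x$, where*

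$$\|x-x^*\|\le\rho_0,\qquad\Delta:=f(x)-f(x^*)>0,\qquad m_j=m,\qquad j\ge C_0\log(2/\Delta).$$

*Then the cycle decreases $f$ by at least $\eta\Delta$.*

**Proof.** We first fix constants that do not depend on $m$:

$$A=\frac{\sqrt2\,G}{\gamma^2},\quad q=\sqrt{1-\frac{\gamma^2}{G^2}},\quad\Omega=3+\frac{A^2G^2}{1-\sigma},\quad K=4\Omega+14,$$

$$\xi=\frac{1-\sigma}K,\quad C_1=\frac{32A^2G^2}{(1-\sigma)\gamma},\quad C_2=\frac{GC_1+2K}\gamma.$$

Note that $K\ge26$. Let $R=A\sqrt m$ and $Q=(R^2+2m/\gamma^2)^{1/2}$. Then

$$Q^2=(1+\gamma^2/G^2)R^2\le2R^2,\qquad qQ=(1-\gamma^4/G^4)^{1/2}R.$$

We can therefore fix a power of two $m$ so large that

$$\begin{aligned}
&\text{(a)}\ \ (m-1)(1-\sigma)^2\gamma^2>128G^2, &&\text{(b)}\ \ \sigma^{m-1}(GR+2K)\le1,\\
&\text{(c)}\ \ 8G^2Q\le m(1-\sigma)\gamma, &&\text{(d)}\ \ (1+1/m)(qQ+3+2C_2)\le R,\\
&\text{(e)}\ \ \gamma R\ge16(K+1).
\end{aligned}\tag{12}$$

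Finally, choose $\rho_0$ such that

$$8\rho_0<\rho,\qquad G\rho_0\le1,\qquad2L\rho_0\le\min\Big\{\frac\gamma4,\ \frac1R,\ \frac{\mu\xi}{2L}\Big\}.\tag{13}$$

Then $\Delta\le1$. The balls used below lie within $4\rho_0$ of $x^*$, where Lemma 4 applies and $z$ is $2$-Lipschitz. Put $D=\|z(x)\|$.

**Case (i): $D\ge\Delta/(2G)$.** Let $r=\gamma D/(8G)$. If $\|x'-x\|\le r$ and $g\in\partial f(x')$, then (H2) gives

$$g^Tz(x)\ge\gamma(D-2r)-2Gr\ge\gamma D/2.$$

By (12a), Lemma 3 applies with $v=-2z(x)/(\gamma D)$, whose norm is $2/\gamma$. The decrease is at least $\delta r\gamma/4\ge\delta\gamma^2\Delta/(64G^2)$.

**Case (ii): $D<\Delta/(2G)$.** Put

$$y=\pi(x),\quad b=\nabla F(y),\quad\tau=\|b\|,\quad T=T_y,\quad N=I-T.$$

By (11), $f(y)-f(x^*)>\Delta/2$. Hence (H4) gives $\tau^2\ge\mu\Delta/2$ and $D\le\tau^2/\mu$. Also $\nabla F(x^*)=0$ by (H4), so $\tau\le2L\rho_0$.

Suppose, for a contradiction, that the steplengths of the cycle satisfy

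$$\sum\alpha_k\le\frac{\xi\tau^2}{2KL}.\tag{14}$$

Once this is refuted, (9) gives a decrease of at least $\delta\xi\mu\Delta/(4KL)$, and the lemma follows.

Let $V$ be the closed ball of radius $\xi\tau/L$ about $y$. For $x'\in V$ and $g\in\partial f(x')$, (H1) and (H3) give

$$\|Tg-b\|\le\xi\tau,\qquad\|\nabla F(x')\|\le2\tau,\qquad\|z'(x')-N\|\le\xi\tau.\tag{15}$$

Define the linear function $\omega(d)=-b^Td$ and the convex cone

$$\mathcal C=\{d\mid Td=-\lambda(b+w)\text{ for some }\lambda\ge0,\ \|w\|\le\xi\tau\}.$$

The cone contains $-g$ for every $g$ in (15). For $d\in\mathcal C$, the numbers $\omega(d)$ and $-g^TTd$ differ from $\lambda\tau^2$ by at most $\xi\lambda\tau^2$ and $3\xi\lambda\tau^2$, respectively. Since $\xi\le1/26$,

$$\|Td\|\le\frac{2\omega(d)}\tau,\qquad0\le\frac{\omega(d)}2\le-g^TTd\le2\omega(d)\qquad(d\in\mathcal C).\tag{16}$$

We prove by induction that, at the start of every block, all earlier directions of the cycle have norm at most $K/\tau$ and

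$$p_1\in\mathcal C,\qquad\|p_1\|\le(K-4)/\tau,\qquad\|Np_1\|\le R.\tag{17}$$

This holds for the first block, where $p_1=0$. Assume it for the current block.

*Step 1: the block stays in $V$.* As long as all previous directions have norm at most $K/\tau$, (13) and (14) give

$$\|x_i-y\|\le\frac{\tau^2}\mu+\frac{\xi\tau}{2L}\le\frac{\xi\tau}L.$$

The vector $v=-2b/\tau^2$ satisfies $g^Tv\le-1$ for every $g$ in (15). Induction on $i$, using (8), therefore shows that $x_1,\dots,x_{2m+1}\in V$ and

$$d_i\in\mathcal C,\qquad\|d_i\|\le\|p_1\|+4/\tau\le K/\tau.\tag{18}$$

Write $z_i=z(x_i)$. Integrating (15) along a step gives

$$\|z_{i+1}-z_i-\alpha_iNd_i\|\le\alpha_i,\qquad|F(x_{i+1})-F(x_i)|\le2K\alpha_i.\tag{19}$$

Since $b^Tg_i\ge\tau^2/2$, we also have

$$\omega(d_i)\ge\omega(p_i)+\frac{\theta_i\tau^2}{2G^2}.\tag{20}$$

If $\dim\mathcal M=n$, then $T=I$. In the first block, $d_1=-g_1/\|g_1\|^2$, so (15) gives $g_2^Td_1\le-1+2\xi/(1-\xi)<-\sigma$. This contradicts (3) and refutes (14). We may thus assume that $\dim\mathcal M<n$, so that $\gamma\le\|g_i\|\le G$.

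By (16) and (17), $-g_1^Tp_1\le GR+2K$. Hence (12b) shows that (10) holds.

*Step 2: the normal component grows slowly, and $\omega(p_1)<\Omega$.* If $\theta_i>0$, then (16) gives

$$g_i^TNp_i=\theta_i-1-g_i^TTp_i\ge\theta_i-1+\omega(p_i)/2.$$

Apply $N$ to (5), square, and use $\|Ng_i\|\le\|g_i\|$. This yields

$$\|Nd_i\|^2\le\|Np_i\|^2+\frac{\theta_i\,(2-\theta_i-\omega(p_i))}{\|g_i\|^2},\tag{21}$$

which also holds when $\theta_i=0$. The last term is at most $1/\gamma^2$. Therefore $\|Nd_i\|\le Q$ throughout the block.

Suppose that $\omega(p_1)\ge\Omega$. By (20), $\omega(p_i)\ge\Omega$ for all $i$, so the last term of (21) is never positive. For $i>m$, it is at most $-(1-\sigma)(\Omega-2)/G^2<-A^2$. This gives $\|Nd_{2m}\|^2<R^2-mA^2=0$, which is impossible. Hence

$$\omega(p_1)<\Omega.\tag{22}$$

Let $p^+$ be the vector that the rule (6) produces at the end of the block. It is $1+1/m$ times a convex combination of $d_{m+1},\dots,d_{2m}$, so $p^+\in\mathcal C$. From (16), (22) and $R\tau\le1$, we get $\|p_1\|\le(2\Omega+1)/\tau$. Then (18) gives

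$$\|p^+\|\le2(2\Omega+5)/\tau=(K-4)/\tau.$$

To close the induction, it remains to prove that $\|Np^+\|\le R$.

*Step 3: the block ends close to $\mathcal M$.* Put

$$S=\sum_{i=m+1}^{2m}\alpha_i,\qquad\zeta=\min_{m<i\le2m}\|z_i\|.$$

We claim that $\zeta\le C_1S$. We may assume that $\zeta>0$. Let $\nu_i=z_i/\|z_i\|$. By (H2), (13) and (15),

$$(Ng_i)^T\nu_i\ge\gamma-2\tau\ge\gamma/2.$$

By (19), for $m<i<2m$,

$$\|\nu_{i+1}-\nu_i\|\le2\|z_{i+1}-z_i\|/\zeta\le2(Q+1)\alpha_i/\zeta.$$

Since $d_{i-1}-d_i=\theta_ig_i/\|g_i\|^2$, (10) and summation by parts give

$$\begin{aligned}
\frac{m(1-\sigma)\gamma}{2G^2}&\le\sum_{i=m+1}^{2m}(Nd_{i-1}-Nd_i)^T\nu_i\\
&=(Nd_m)^T\nu_{m+1}-(Nd_{2m})^T\nu_{2m}+\sum_{i=m+1}^{2m-1}(Nd_i)^T(\nu_{i+1}-\nu_i)\\
&\le2Q+2Q(Q+1)S/\zeta.
\end{aligned}$$

By (12c), $2Q$ is at most half of the left side. As $Q(Q+1)\le4A^2m$, the claim follows.

Now take an index $i$ attaining $\zeta$. Since $f(x_{2m+1})\le f(x_i)$, (11) and (19) give

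$$\gamma\|z_{2m+1}\|\le f(x_{2m+1})-F(x_{2m+1})\le f(x_i)-F(x_i)+2KS\le G\zeta+2KS.$$

Consequently,

$$\|z_{2m+1}\|\le C_2S.\tag{23}$$

*Step 4: averaging contracts the normal component.* Suppose first that $S>0$. For $m<i\le2m$, (10) and (16) give $g_i^TNd_i\ge-1$. If $z_i\ne0$, let $\nu_i=z_i/\|z_i\|$. By (H1) and (H2),

$$\Big\|\nu_i-\frac\gamma{G^2}g_i\Big\|^2\le1-\frac{2\gamma^2}{G^2}+\frac{\gamma^2}{G^2}=q^2.$$

It follows that $\nu_i^TNd_i\ge-qQ-\gamma/G^2\ge-qQ-1$. By (19),

$$\|z_{i+1}\|\ge\nu_i^Tz_{i+1}\ge\|z_i\|-(qQ+2)\alpha_i.$$

The inequality between the outer terms is trivial if $z_i=0$. Summing and using (23), we get $\|z_{m+1}\|\le(qQ+2+C_2)S$. Using (19) once more,

$$\|N(x_{2m+1}-x_{m+1})\|\le\|z_{2m+1}\|+\|z_{m+1}\|+S\le(qQ+3+2C_2)S.$$

Thus $\|Np^+\|\le R$ by (6) and (12d).

Suppose next that $S=0$. By (23), the points $x_{m+1},\dots,x_{2m+1}$ all equal one point $\bar x\in\mathcal M$. For $m<i<2m$, the rule for zero steps, together with (7), (11) and (15), gives

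$$g_{i+1}^Td_i\ge\nabla F(\bar x)^Td_i+\gamma\|z'(\bar x)d_i\|\ge-2K+\gamma(\|Nd_i\|-1).$$

There are two possibilities for each such $i$.

- If $\|Nd_i\|\ge R/4$, then $\theta_{i+1}\ge\gamma R/8+2$ by (12e). Hence (21) gives $\|Nd_{i+1}\|^2\le\|Nd_i\|^2-(\gamma R/(8G))^2$.
- If $\|Nd_i\|<R/4$, then $\|Nd_{i+1}\|^2\le R^2/16+1/\gamma^2\le R^2/4$.

By (12a) and $Q^2\le2R^2$, the first possibility cannot occur for all $m-1$ indices. Once the second has occurred, the norm stays at most $R/2$. Therefore $\|Np^+\|=(1+1/m)\|Nd_{2m}\|\le R$. This completes the induction.

*Step 5: the tangential component grows geometrically.* The first iteration of the cycle has $\theta=1$, so by (20) its direction has $\omega\ge\tau^2/(2G^2)$. In every block, (20) also gives

$$\omega(p^+)\ge(1+1/m)\,\omega(d_1)\ge(1+1/m)\,\omega(p_1).$$

Hence, for $\ell\ge1$, the vector $p_1$ of block $\ell+1$ satisfies

$$\omega(p_1)\ge\Big(1+\frac1m\Big)^{\ell}\frac{\tau^2}{2G^2}\ge2^{\ell/m}\frac{\mu\Delta}{4G^2}.$$

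Since $\Delta\le1$, we can choose $C_0$ so that $j\ge C_0\log(2/\Delta)$ implies

$$\frac jm-1\ge m\log_2\frac{4G^2\Omega}{\mu\Delta}.$$

The last block of the cycle then has $\omega(p_1)\ge\Omega$, contradicting (22). Thus (14) is false, and the proof is complete. □

**Theorem 2.** *Suppose that Assumption 2 holds. There are $\rho_0,C>0$, depending only on $\delta,\sigma,\rho,\gamma,\mu,G,L$, such that the following holds for every run of Algorithm 1. If all cycles $j\ge J$ start within $\rho_0$ of $x^*$, then for every $\epsilon\in(0,1/2]$,*

$$f(x_k)-f(x^*)\le\epsilon\qquad\text{whenever}\qquad k\ge C\big(J+\log(1/\epsilon)\big)^2.$$

*In particular, if $x_k\to x^*$, then $f(x_k)-f(x^*)=O\big(\exp(-\sqrt{k/C})\big)$.*

**Proof.** Take the constants of Lemma 5, and put $J'=\max\{J,\lceil C_0\log(2/\epsilon)\rceil\}$. At the start of cycle $J'$, the error is at most $G\rho_0\le1$.

Among any $2m$ consecutive integers $j$, one satisfies $j\equiv m\pmod{2m}$, and hence $m_j=m$. While the error exceeds $\epsilon$, each such cycle $j\ge J'$ multiplies it by at most $1-\eta$. No iteration increases it. The error is therefore at most $\epsilon$ after cycle

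$$j^*=J'+2m\lceil\eta^{-1}\log(1/\epsilon)\rceil,$$

that is, after $j^*(j^*+1)$ iterations. This proves the first claim. For the second, take $\log(1/\epsilon)=\sqrt{k/C}-J$ with $k$ large. □

**Corollary 1.** *In each of the following cases, $f(x_k)-f(x^*)=O(e^{-c\sqrt k})$ for some $c>0$, whichever Wolfe steps are taken.*

*(i) The function $f$ is convex with a unique minimizer $x^*$ satisfying Assumption 2, and $x_1$ is arbitrary.*

*(ii) The function is $f(x)=f_0(x)+w^Tx$, where $f_0$ is locally Lipschitz and semialgebraic and $w$ lies outside a null set depending on $f_0$, and the iterates converge to a local minimizer $x^*$.*

**Proof.** In (i), the level sets are bounded, so Theorem 1 gives $x_k\to x^*$. In (ii), Assumption 2 holds by the result of [17] quoted above. Theorem 2 applies in both cases. □

## 4. Comparison with Two-Term Methods

We now compare Algorithm 1 with all methods of the form (2). Write $x=(t,w)\in R\times R^{n-1}$, and consider

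$$f(t,w)=\tfrac12t^2+\|w\|_B,\qquad\|w\|_B=\sqrt{w^TBw},\tag{24}$$

where $B$ is diagonal with distinct entries in $[1,2]$. This function is convex with minimum value $0$. It satisfies Assumption 2 at the origin, with $\mathcal M$ the $t$-axis, $G=2$ and $\rho=\gamma=\mu=L=1$ in every dimension.

**Theorem 3.** *Let $0<\epsilon\le1/8$, $\kappa=\lfloor\epsilon^{-2/3}/12\rfloor$ and $n\ge\kappa+2$. Let $x_1=(2\sqrt\epsilon,w_1)$, where $\|w_1\|_B=\epsilon$ and $w_1$ has no zero entry, so that $f(x_1)=3\epsilon$. Apply (2) to (24) with exact line searches and any real $\theta_k,\beta_k$ that give descent directions. Then*

$$f(x_{\kappa+1})>\epsilon.$$

*Moreover, $f$ is smooth near these iterates, and all $\kappa$ steps satisfy (3) whenever $\delta\le1/3$.*

**Proof.** Let $k\le\kappa$. The $w$-part of the gradient is $Bw/\|w\|_B$. By induction, the $w$-part of any point on the $k$th search line is $P(B)w_1$, where $P$ is a polynomial with $P(0)=1$ and degree at most $k\le n-2$. Such a polynomial cannot vanish at all $n-1$ eigenvalues of $B$. Hence $w\ne0$ on the line, $f$ is smooth there, and $g_{k+1}^Td_k=0$.

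All iterates have $f\le3\epsilon$, so $t_k^2\le6\epsilon$ and $\|w_k\|\le3\epsilon$. Also $\|g_k\|\ge1$. Let $a_k$ be the absolute value of the first coordinate of $d_k/\|d_k\|$, and put $a_0=0$. For $k\ge2$, the direction $d_k$ lies in the plane spanned by the orthogonal vectors $g_k$ and $d_{k-1}$. The Cauchy–Schwarz inequality gives

$$a_k^2\le a_{k-1}^2+t_k^2/\|g_k\|^2,$$

and this also holds for $k=1$. Thus $a_k^2\le6k\epsilon\le1/4$, and

$$|t_{k+1}-t_k|=\frac{a_k}{\sqrt{1-a_k^2}}\,\|w_{k+1}-w_k\|\le17\sqrt k\,\epsilon^{3/2}.$$

Summing gives $|t_{\kappa+1}-t_1|\le17(\kappa\epsilon)^{3/2}<\sqrt\epsilon/2$. Therefore $t_{\kappa+1}>3\sqrt\epsilon/2$ and $f(x_{\kappa+1})>\epsilon$.

It remains to check the first condition in (3). Normalize $\|d_k\|=1$ and let $\varphi(\alpha)=f(x_k+\alpha d_k)$. Along the line, the norm term has the form $\sqrt{h^2+c^2(\alpha-\bar\alpha)^2}$, with $h>0$ and $c\ge\sqrt3/2$. Its derivative is $c\psi(\alpha)$, where $\psi$ is increasing with values in $(-1,1)$, and

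$$\varphi''=a_k^2+\frac{c^2}h(1-\psi^2)^{3/2}.$$

From $\varphi'(\alpha_k)=0$, we get $|\psi(\alpha_k)|=|t_{k+1}|a_k/c\le1/2$.

Let $\alpha\le\alpha'\le\alpha_k$. If $\psi(\alpha')\le0$, then $\varphi''(\alpha)\le\varphi''(\alpha')$. Otherwise $(1-\psi(\alpha')^2)^{3/2}>1/2$. In both cases $\varphi''(\alpha)\le2\varphi''(\alpha')$. Pairing $\alpha\le\alpha_k/2$ with $\alpha_k-\alpha$ now gives

$$\varphi(0)-\varphi(\alpha_k)=\int_0^{\alpha_k}\alpha\,\varphi''(\alpha)\,d\alpha\ge\frac{\alpha_k}3\int_0^{\alpha_k}\varphi''(\alpha)\,d\alpha=-\frac{\alpha_k}3\varphi'(0).\qquad\square$$

For small $\epsilon$, the whole level set $\{f\le3\epsilon\}$ lies within $\rho_0$ of the origin. By Theorem 2 with $J=1$, Algorithm 1 reaches error $\epsilon$ from the same starting point in $O(\log^2(1/\epsilon))$ Wolfe steps, with a constant depending only on $\delta$ and $\sigma$.

## 5. Discussion of Results

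Theorem 3 applies to the method of [4], to the classical CGMs, and to their versions with steepest descent restarts. It holds even if the parameters are chosen with full knowledge of $f$. On the class considered here, no new formula for $\theta_k$ and $\beta_k$ in (2) can give the guarantee of Theorem 2 for the usual range $\delta\le1/3$, while one additional stored vector does.

The results have the following limits.

(i) We count line searches, not the function evaluations inside them. Theorem 2 is therefore not an improvement of the oracle bound in [17]. Its content is that a nearly linear rate is attainable deterministically, with no control over which Wolfe step is returned.

(ii) For nonconvex $f$, the rate requires the cycles eventually to start near the minimizer. Theorem 1 alone does not guarantee this.

(iii) The constants in Lemma 5 are large, and we report no numerical experiments.

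(iv) In Theorem 3, the starting point and the dimension depend on $\epsilon$. It is a worst-case bound and does not describe the asymptotic rate of a single run.

## 6. Conclusions

Reading the spectral parameter of [4] as a projection coefficient leads to a conjugate gradient method that remains well defined on nonsmooth functions. With the averaged restart (6), it converges nearly linearly at minimizers with a nondegenerate active manifold, under the standard Wolfe line search and with $O(n)$ storage. The two-term recurrence (2) has no such dimension-free guarantee.

Two problems seem worth further study. One is to remove strict complementarity, which enters through (H2). The other is to find out whether a similar averaging mechanism explains the behavior of BFGS observed in [5].

## References

1. Fletcher, R.; Reeves, C.M. Function minimization by conjugate gradients. *Comput. J.* **1964**, *7*, 149–154.
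2. Dai, Y.H.; Yuan, Y. A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.* **1999**, *10*, 177–182.
3. Birgin, E.G.; Martínez, J.M. A spectral conjugate gradient method for unconstrained optimization. *Appl. Math. Optim.* **2001**, *43*, 117–128.
4. Jian, J.; Yang, L.; Jiang, X.; Liu, P.; Liu, M. A spectral conjugate gradient method with descent property. *Mathematics* **2020**, *8*, 280.
5. Lewis, A.S.; Overton, M.L. Nonsmooth optimization via quasi-Newton methods. *Math. Program.* **2013**, *141*, 135–163.
6. Guo, J.; Lewis, A.S. Nonsmooth variants of Powell's BFGS convergence theorem. *SIAM J. Optim.* **2018**, *28*, 1301–1311.
7. Asl, A.; Overton, M.L. Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optim. Methods Softw.* **2020**, *35*, 223–242.
8. Asl, A.; Overton, M.L. Analysis of limited-memory BFGS on a class of nonsmooth convex functions. *IMA J. Numer. Anal.* **2021**, *41*, 1–27.
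9. Wolfe, P. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Study* **1975**, *3*, 145–173.
10. Lemaréchal, C. An extension of Davidon methods to non differentiable problems. *Math. Program. Study* **1975**, *3*, 95–109.
11. Jauny; Kumar, G. A Wolfe-type spectral conjugate gradient method for nonsmooth convex optimization problems. arXiv:2608.11689, **2026**.
12. Hamana, S.; Narushima, Y. Proximal nonlinear conjugate gradient methods for composite optimization. arXiv:2604.11150, **2026**.
13. Mifflin, R.; Sagastizábal, C. A VU-algorithm for convex minimization. *Math. Program.* **2005**, *104*, 583–608.
14. Han, X.Y.; Lewis, A.S. Survey descent: A multipoint generalization of gradient descent for nonsmooth optimization. *SIAM J. Optim.* **2023**, *33*, 36–62.
15. Zhang, Z.; Sra, S. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, **2025**.
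16. Lin, Z.; Zhang, Z. Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, **2026**.
17. Davis, D.; Jiang, L. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064, **2022**.
18. Kong, S.; Lewis, A.S. Lipschitz minimization and the Goldstein modulus. arXiv:2405.12655, **2024**.
19. Agmon, S. The relaxation method for linear inequalities. *Can. J. Math.* **1954**, *6*, 382–392.
20. Motzkin, T.S.; Schoenberg, I.J. The relaxation method for linear inequalities. *Can. J. Math.* **1954**, *6*, 393–404.
21. Zhang, L.; Zhou, W.; Li, D. Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search. *Numer. Math.* **2006**, *104*, 561–572.
22. Powell, M.J.D. Restart procedures for the conjugate gradient method. *Math. Program.* **1977**, *12*, 241–254.
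23. Hooke, R.; Jeeves, T.A. "Direct search" solution of numerical and statistical problems. *J. ACM* **1961**, *8*, 212–229.
24. Clarke, F.H. *Optimization and Nonsmooth Analysis*; Wiley: New York, NY, USA, 1983.
25. Luby, M.; Sinclair, A.; Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Inf. Process. Lett.* **1993**, *47*, 173–180.
26. Davis, D.; Drusvyatskiy, D.; Jiang, L. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832, **2021**.
27. Lewis, A.S. Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.* **2002**, *13*, 702–725.
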